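# A SHORT PROOF OF THE ERROR BOUNDS FOR A RECURSIVE ESTIMATOR OF A DENSITY WITH JUMPS

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f_n^*$ be the Wegman–Davies recursive estimator of a density $f$, and let $B_n$ be its total mass. El-Fahham bounded $E\int(f_n^*-B_nf)^2$ for piecewise smooth $f$. We give a short proof of these bounds for bounded kernels with integral one, mean zero and finite second moment. The bias is written as one integral against the measure $df$, so that its squared norm is a double integral which concentrates on the diagonal. For bandwidths of suitable power order, the error is $O(n^{-4/5})$ if $f$ has a square integrable second derivative, $O(n^{-3/4})$ if $f'$ is also allowed finitely many jumps, and $O(n^{-1/2})$ if $f$ merely has bounded variation.

## Introduction:

Let $X_1,X_2,\dots$ be independent random variables with common density $f$. Wegman and Davies [1] studied the estimator

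$$f_n^*(x)=(n^2h_n)^{-1/2}\sum_{j=1}^n h_j^{-1/2}K\Big(\frac{x-X_j}{h_j}\Big).$$

Unless otherwise stated, we assume:

**(A)** $K$ is a bounded Borel function, $\int(1+t^2)|K(t)|\,dt<\infty$, $\int K(t)\,dt=1$ and $\int tK(t)\,dt=0$.

**(H)** The sequence $h_n>0$ is nonincreasing, $h_n\to0$ and $nh_n\to\infty$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$. Sums over $j$ run from $1$ to $n$. The total mass of $f_n^*$ is

$$B_n=(n^2h_n)^{-1/2}r_n,\qquad r_n=\sum h_j^{1/2}.$$

Since this need not tend to $1$, two measures of error are used:

$$MISE=E\|f_n^*-f\|^2,\qquad M_1ISE=E\|f_n^*-B_nf\|^2 .$$

Van Eeden [2] found the leading term of the error of the ordinary kernel estimator when $f$ or $f'$ has finitely many jumps. Cline and Hart [3] treated jumps in higher derivatives, and van Es [4] reproved van Eeden's expansion from the Fourier representation of the error. Hjort and Ushakov [5] used characteristic functions to obtain upper bounds for densities of bounded variation.

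El-Fahham [6] carried van Eeden's result over to $f_n^*$. That proof cuts the line at every singular point and expands $f$ according to the cells containing $x$ and $x-th$. It then splits the bias into three parts, and quotes four lemmas of [2] for the three squares and three cross products. A Fourier proof avoids the cells. In exchange, it has to describe the characteristic function at infinity, remove the oscillating terms from its squared modulus, and convert the constants back into integrals of $K$.

The proof below needs none of these steps. The bias in the main case, that of jumps, is found by Fubini's theorem and dominated convergence, without decomposing $f$ or using $f''$. One integration by parts then gives the two smoother cases.

The ingredients have earlier sources. The functions $V$ and $L$ below, and the limit (4) for piecewise smooth densities, are in [2]. For smooth densities, $L$ is the associated kernel of Bretagnolle and Huber [7]. Our lemma adapts the usual proof of Wiener's theorem on the atoms of a measure (see [8]), and related limits detecting jumps appear in [9]. Our contribution is the observation that this one argument replaces the expansions and all four lemmas.

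## Main results:

Put $\mu=\int t^2K(t)\,dt$ and

$$V(u)=\begin{cases}\int_{-\infty}^uK(t)\,dt,&u<0,\\[2pt] -\int_u^\infty K(t)\,dt,&u\ge0,\end{cases}\qquad
L(u)=\begin{cases}\int_{-\infty}^u(u-t)K(t)\,dt,&u<0,\\[2pt] \int_u^\infty(t-u)K(t)\,dt,&u\ge0.\end{cases}$$

Each theorem asserts, under (A) and (H), an inequality of the form

$$M_1ISE\le\frac{\|K\|^2+Cs_n^2+o(1+s_n^2)}{nh_n},\qquad s_n=n^{-1/2}\sum h_j^{(\alpha+1)/2}.\tag{1}$$

**Theorem 1.** *If $f$ is differentiable, $f'$ is locally absolutely continuous and $f''\in L^2(\mathbb R)$, then (1) holds with $\alpha=4$ and $C=\frac14\mu^2\|f''\|^2$.*

**Theorem 2.** *Let $f$ be continuous. Suppose that, off finitely many points $b_1,\dots,b_\ell$, the derivative $f'$ exists and is locally absolutely continuous, with $f''\in L^2(\mathbb R)$. Put $\Delta_i=f'(b_i^-)-f'(b_i^+)$ and $\Delta=\sum_i\Delta_i^2$. Then (1) holds with $\alpha=3$ and $C=\Delta\|L\|^2$.*

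**Theorem 3.** *Let $f$ have bounded variation, and put $\delta=\sum_a[f(a^-)-f(a^+)]^2$. Then (1) holds with $\alpha=1$ and $C=\delta\|V\|^2$.*

The densities in the main theorem of [6], its Theorem 3, have finitely many jumps and an integrable derivative, so they have bounded variation. The particular forms of the conclusions given in [6] are as follows.

**Corollary.** *Let $f$, $\alpha$ and $C$ be as in any of the three theorems.*

*(a) In (1), $s_n^2$ may be replaced by $\sum h_j^{\alpha+1}$. If $K\ge0$, then also*

$$MISE\le M_1ISE+(1-B_n)^2\|f\|^2 .$$

*(b) If $B_n\to B<\infty$, then*

$$M_1ISE\le\frac{\|K\|^2+o(1)}{nh_n}+\frac{2C+o(1)}{n}\sum h_j^{\alpha}.\tag{2}$$

*Consequently $M_1ISE\to0$ and $MISE\to(1-B)^2\|f\|^2$.*

*(c) Let $r>0$. In place of (H), suppose either that $h_j\asymp j^{-r}$, or that the bandwidths depend on $n$ and $h_j\asymp n^{-r}$ uniformly in $j\le n$. Then*

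$$M_1ISE=O(n^{r-1})+O(n^{-\alpha r}).$$

*This bound is best at $r=1/(\alpha+1)$, where it is $O(n^{-4/5})$, $O(n^{-3/4})$ and $O(n^{-1/2})$ respectively.*

Part (a) gives the inequality of Theorem 1 of [6], and the final inequality of the proof there, with the bias constants halved. Part (b) gives the inequalities stated in its Theorems 2 and 3. Indeed, for symmetric $K$ the constant $2C$ equals

$$4\Delta\int_{-\infty}^0\Big[\int_{-\infty}^y(y-t)K(t)\,dt\Big]^2dy
\qquad\text{and}\qquad
4\delta\int_0^\infty\Big[\int_y^\infty K(t)\,dt\Big]^2dy$$

respectively. The nonnegative bias terms that [6] carries over from the smoother cases are not needed.

This comparison reads the statements of [6] in the light of their proof:

- The two normalizations in (A) are used there without being listed. The notation $K^{1/2}$ there also presupposes $K\ge0$.
- The unspecified factors in $(0,1)$ express inequalities. An $M_1ISE$ on a right-hand side stands for the bound in the preceding theorem.
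- The condition $B_n\to B$ appears in Theorem 1 there, and we count it among those inherited by Theorems 2 and 3. Remark 1 shows that their stated inequalities can fail without it.

**Proof:** Put

$$J_h(x)=\int K(t)[f(x-th)-f(x)]\,dt .$$

The random functions $Y_j=h_j^{-1/2}K((\cdot-X_j)/h_j)$ are independent, with $\|Y_j\|=\|K\|$ and $EY_j=h_j^{1/2}(f+J_{h_j})$. Hence the integrated variance of $f_n^*$ is at most $\|K\|^2/(nh_n)$, and

$$Ef_n^*-B_nf=(n^2h_n)^{-1/2}\sum h_j^{1/2}J_{h_j}.$$

By the triangle inequality, for any positive bandwidths,

$$M_1ISE\le\frac{\|K\|^2+u_n^2}{nh_n},\qquad u_n=n^{-1/2}\sum h_j^{1/2}\|J_{h_j}\|.\tag{3}$$

It is therefore enough to show that $J_h\in L^2$ for every $h>0$, and that

$$h^{-\alpha}\|J_h\|^2\to C\qquad(h\to0).\tag{4}$$

Indeed, any fixed number of terms contributes $O(n^{-1/2})$ to $u_n$ and $s_n$. So (4) gives $u_n=\sqrt C\,s_n+o(1+s_n)$, and (3) becomes (1).

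The definitions give

$$|V(u)|\le\int_{|t|\ge|u|}|K(t)|\,dt,\qquad |L(u)|\le\int_{|t|\ge|u|}|tK(t)|\,dt .$$

By (A), both functions are thus bounded, integrable and $O(1/|u|)$, and the following lemma applies to them.

**Lemma.** *Let $P$ be a bounded integrable Borel function tending to $0$ at $\pm\infty$, and let $\nu$ be a finite signed measure. Then the left side below is finite for every $h>0$, and*

$$\frac1h\int\Big[\int P\Big(\frac{x-y}{h}\Big)\,d\nu(y)\Big]^2dx\;\longrightarrow\;\|P\|^2\sum_a\nu(\{a\})^2\qquad(h\to0).$$

*Proof.* Let $R(s)=\int P(u)P(u+s)\,du$. Then $R(0)=\|P\|^2$, and $R(s)\to0$ as $|s|\to\infty$ by dominated convergence. Since $\int|P(u)P(u+s)|\,du\le\|P\|^2$, Fubini's theorem turns the left side into

$$\iint R\Big(\frac{y-z}{h}\Big)\,d\nu(y)\,d\nu(z).$$

The integrand is bounded by $\|P\|^2$ and tends to $\|P\|^2\,1\{y=z\}$. The diagonal has $\nu\times\nu$-measure $\sum_a\nu(\{a\})^2$, so dominated convergence gives the claim. ∎

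*Theorem 3.* Changing $f$ on a countable set, we may take it to be right-continuous. Then

$$f(x-th)-f(x)=\int\big[1\{y\le x-th\}-1\{y\le x\}\big]\,df(y).$$

Multiply by $K(t)$ and integrate in $t$. By Fubini's theorem and $\int K=1$,

$$J_h(x)=\int V\Big(\frac{x-y}{h}\Big)\,df(y).\tag{5}$$

The lemma, with $P=V$ and $\nu=df$, is now exactly (4). This proves Theorem 3.

*Theorems 1 and 2.* Theorem 1 has the hypotheses of Theorem 2 with $\ell=0$. Since $f''\in L^2$, the Cauchy–Schwarz inequality shows that the limits $f'(b_i^\pm)$ exist and that $f'(y)=O(1+|y|^{1/2})$. For fixed $x$ and $h$, the variation of $f$ between $x$ and $x-th$ is therefore $O(1+t^2)$. So Fubini's theorem still applies, and (5) holds with $df(y)=f'(y)\,dy$.

We have $L'=V$ off $0$, and $L$ is continuous at $0$ because $\int tK(t)\,dt=0$. Integration by parts in (5) gives

$$J_h(x)=h^2\int L(t)f''(x-th)\,dt-h\sum_{i=1}^{\ell}\Delta_i\,L\Big(\frac{x-b_i}{h}\Big).\tag{6}$$

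The terms at infinity vanish because $L(u)=O(1/|u|)$.

Fubini's theorem gives $\int L=\mu/2$. By Minkowski's inequality, continuity of translation in $L^2$ and dominated convergence,

$$\Big\|\int L(t)f''(\cdot-th)\,dt-\frac\mu2f''\Big\|\le\int|L(t)|\,\|f''(\cdot-th)-f''\|\,dt\to0 .$$

When $\ell=0$, this gives (4) for Theorem 1. In general it shows that the first term of (6) has norm $O(h^2)$. Apply the lemma with $P=L$ and with $\nu$ placing mass $\Delta_i$ at $b_i$. The second term of (6) then has norm $h^{3/2}(\sqrt\Delta\,\|L\|+o(1))$, and the triangle inequality gives (4) for Theorem 2. ∎

**Proof of the corollary:** Note that $f=h_1^{-1/2}EY_1-J_{h_1}\in L^2$, and that $B_n\ge1$ under (H).

(a) The Cauchy–Schwarz inequality gives $s_n^2\le\sum h_j^{\alpha+1}$. Also

$$MISE=M_1ISE+(1-B_n)^2\|f\|^2+2(B_n-1)\langle f,\,Ef_n^*-B_nf\rangle .$$

If $K\ge0$, the last term is nonpositive, because

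$$\langle f,J_h\rangle=\int K(t)\big[\langle f,f(\cdot-th)\rangle-\|f\|^2\big]\,dt\le0 .$$

(b) Put $H_n=\sum h_j$, so that $H_n\ge nh_n\to\infty$. We compare $H_n$ with $nh_n$. This is a case of Karamata's theorem [10], which can be checked directly. From $r_j=jB_jh_j^{1/2}$ and $r_{j-1}=(jB_j-1)h_j^{1/2}$ we get, for $j\ge2$,

$$\frac{r_j^2}{j}-\frac{r_{j-1}^2}{j-1}=\frac{jB_j(2-B_j)-1}{j-1}\,h_j .$$

Summing gives $B_n^2\,nh_n=(B(2-B)+o(1))H_n$. Thus $nh_n/H_n\to\theta=2/B-1$.

If $\theta\ge\frac12$, the Cauchy–Schwarz inequality gives

$$s_n^2\le\frac{H_n}{n}\sum h_j^\alpha\le(2+o(1))\,h_n\sum h_j^\alpha .$$

If $\theta<\frac12$, then $\log(H_n/H_{n-1})=(\theta+o(1))/n$. Hence $H_n=n^{\theta+o(1)}$ and $s_n=O(n^{-1/2}H_n)\to0$.

In both cases (1) implies (2), whose right side tends to $0$ by (H). The limit of $MISE$ follows from

$$\big|MISE^{1/2}-|1-B_n|\,\|f\|\big|\le M_1ISE^{1/2}.$$

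(c) Put $q=r(\alpha+1)/2$. The sum $\sum j^{-q}$ is $O(n^{1-q})$ if $q\le\frac12$, and $O(n^{1/2})$ otherwise. Under either assumption on the bandwidths, (4) therefore gives $u_n=O(1+n^{1/2-q})$. Substitute this in (3). ∎

**Remark 1.** The bounds stated in Theorems 2 and 3 of [6] are $O(D_n)$, where

$$D_n=\frac{1+\sum h_j^5}{nh_n}+\frac1n\sum h_j .$$

Unlike (1), they do not follow from (H) alone. Take $f$ as in Theorem 2 or 3 with $C>0$. For integers $1=N_1<N_2<\cdots$, put $h_j=\eta_m=N_m^{-1/2}$ when $N_m\le j<N_{m+1}$. Then (H) holds. Fix $N_1,\dots,N_m$ and let $n=N_{m+1}\to\infty$. Then $h_nD_n\to\eta_m^5$, whereas

$$h_n\,M_1ISE\ge\Big\|\frac1n\sum h_j^{1/2}J_{h_j}\Big\|^2\to\eta_m\|J_{\eta_m}\|^2 .$$

By (4), the ratio of the second limit to the first is asymptotic to $C\eta_m^{\alpha-4}$, which tends to infinity with $m$. So $M_1ISE/D_n$ is unbounded if the $N_m$ grow fast enough.

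**Remark 2.** We centre $M_1ISE$ at $B_nf$ because the proof in [6] splits off $(1-B_n)^2\|f\|^2$. Centring at $Bf$ changes its square root by at most $|B_n-B|\,\|f\|$, which does not affect consistency. For $h_j=cj^{-r}$ with $0<r<1$, we have $B_n=2/(2-r)+O(n^{r/2-1})$, so the bounds and rates are unaffected too.

For these bandwidths $B\ne1$, and $MISE$ does not tend to zero. The rates thus concern $M_1ISE$, as in the theorems of [6], although the summary there writes $MISE$. They do hold for the ordinary mean integrated squared error of $f_n^*/B_n$, which equals $B_n^{-2}M_1ISE$.
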